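# PeGaSus Revisited: A Short Proof That Averaging Helps on Low-Deviation Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counts collected from sensors often change slowly, and a differentially private system can exploit this by averaging consecutive noisy counts. The PeGaSus algorithm of Chen, Machanavajjhala, Hay and Miklau does so in real time. Their accuracy theorem says that, on a group of $n\ge2$ counts with small enough deviation, the running average of the Laplace-perturbed counts has no more expected error than the perturbed counts themselves.

We prove this theorem in a few lines, using the fact that the mean minimizes a sum of squares. For expected total squared error, the proof also enlarges the permitted deviation by a factor of at least $\sqrt2\,(1+\ln(n-1))$. In separate arguments, we show that the new threshold is nearly optimal for large $n$, that the original hypothesis also suffices for expected Euclidean error, and that single-stream PeGaSus satisfies event-level differential privacy.

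## 1 INTRODUCTION

Systems that monitor buildings, networks or traffic publish counts continually, and these counts describe people. Differential privacy [4] protects those people by adding noise. When every count receives fresh noise, however, a stream that is nearly constant can be lost in it.

PeGaSus [2] addresses this problem with three modules. A *Perturber* adds Laplace noise, a *Grouper* privately cuts time into intervals on which the counts are similar, and a *Smoother* pools the noisy counts within the current interval. Pooling lowers variance but introduces bias. The central accuracy result [2, Theorem 3.6] gives a condition under which the trade is favorable for the running average. That theorem has the one long proof in [2], and it is our main subject.

The work in the original proof lies in bounding the bias. It compares each running mean with the final mean through a chain of triangle inequalities and then sums a harmonic series. We replace all of this with one observation: *each new count raises the within-group sum of squares by at least its own squared bias*. The squared biases therefore telescope. This is the "be the leader" argument of online learning [7, 8], applied to squared loss.

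Our contributions are the following. In the first three, the noise is Laplace with scale $1/\epsilon_p$, the *Smoother* is the running average, and $H_n=1+\frac12+\dots+\frac1n$.

- We give a short, self-contained proof of [2, Theorem 3.6]. It shows that smoothing does not increase the expected total squared error on a group of size $n\ge2$ whose deviation is at most $2\sqrt{n-H_n}/\epsilon_p$.
- For $n\ge3$, we show that this threshold is optimal up to a factor $\sqrt{(n-1)/(n-2)}$ and rounding up to an even integer.
- The theorem in [2] is printed with the Euclidean norm, while its proof computes the squared norm. We establish the unsquared statement too, for $n\ge2$ and deviation at most $\sqrt{2(n-H_n)}/\epsilon_p$. Both readings thus hold under the original hypothesis.
- For completeness, we prove the event-level privacy guarantee of single-stream PeGaSus [2, Theorems 3.1 and 3.4] from first principles. The technique in this part is standard.

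Section 2 fixes notation and recalls the algorithm. The new proof is in Section 3.1, and the rest of Section 3 contains the two supplements. Section 4 treats privacy, Section 5 discusses related work, and Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 Streams and privacy

The input is a stream of nonnegative integer counts $C=c_1,c_2,\dots$. Adding or removing one event changes one count by 1, and we call two streams related in this way *neighbors*.

*Definition 2.1 (Event-level privacy).* An algorithm $\mathcal A$ is $\epsilon$-differentially private if, for every length $T$, all neighbors $C,C'$ of length $T$, and every measurable set $O$ of output sequences,
$$\Pr[\mathcal A(C)\in O]\le e^{\epsilon}\Pr[\mathcal A(C')\in O].$$

The distribution $Lap(\lambda)$ has density $e^{-|x|/\lambda}/(2\lambda)$, mean $0$ and variance $2\lambda^2$. For a set $G$ of time steps, $C[G]$ is the vector of the corresponding counts.

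*Definition 2.2 (Deviation).* If $x\in\mathbb R^m$ has mean $\bar x$, then $dev(x)=\sum_{j=1}^m|x_j-\bar x|$.

### 2.2 The PeGaSus algorithm

The parameters are a threshold $\theta$ and budgets $\epsilon_p,\epsilon_g>0$. All noise variables below are independent.

***Perturber.*** At time $t$, it outputs $\tilde c_t=c_t+\eta_t$, where $\eta_t\sim Lap(1/\epsilon_p)$.

***Grouper.*** At time $t$, it draws $w_t\sim Lap(1)$ and extends its partition to a partition $P_t$ of $\{1,\dots,t\}$. If no group is open, as at $t=1$, it *starts* the open group $\{t\}$. Otherwise, let $\{a,\dots,t-1\}$ be the open group. The *Grouper* tests whether
$$dev(c_a,\dots,c_t)+\frac{8}{\epsilon_g}w_t\;<\;\theta+\frac{4}{\epsilon_g}w_a. \tag{1}$$
If so, it *accepts*, and $t$ joins the open group. If not, it *rejects*: the open group is closed, and $\{t\}$ is added as another closed group.

***Smoother.*** It computes the released value $\hat c_t$ from the noisy counts and partitions seen so far. The *AverageSmoother* releases the mean of the noisy counts in the group of $P_t$ that contains $t$.

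## 3 ERROR ANALYSIS OF SMOOTHING

Throughout this section we use the *AverageSmoother* and condition on the output of the *Grouper*. That output is independent of the $\eta_t$, so their distribution is unchanged.

Fix a group $G$ of size $n$ in the resulting partition, and renumber its time steps $1,\dots,n$. Groups grow only by appending the current step, so
$$\hat c_k=\frac{\tilde c_1+\dots+\tilde c_k}{k}\qquad(1\le k\le n).$$
If $n=1$, smoothing changes nothing. For $n\ge2$, Theorem 3.6 of [2] asserts that smoothing does not increase the expected error on $G$ provided that
$$dev(C[G])\le\frac{\sqrt{2(n-\ln n-1)}}{(1+\ln(n-1))\,\epsilon_p}. \tag{2}$$

### 3.1 The main theorem

**THEOREM 3.1.** *Let $G$ be a group of size $n\ge2$. The* AverageSmoother *satisfies*
$$\mathbb E\big\|\hat C[G]-C[G]\big\|_2^2\le\mathbb E\big\|\tilde C[G]-C[G]\big\|_2^2$$
*whenever $dev(C[G])\le2\sqrt{n-H_n}/\epsilon_p$, and in particular whenever (2) holds.*

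PROOF. Write $D=dev(C[G])$. Let $\mu_k$ be the mean of $c_1,\dots,c_k$, and let $V_k=\sum_{j\le k}(c_j-\mu_k)^2$, with $V_0=0$. Since the mean minimizes a sum of squares,
$$V_k=\sum_{j<k}(c_j-\mu_k)^2+(c_k-\mu_k)^2\;\ge\;V_{k-1}+(c_k-\mu_k)^2.$$
The numbers $c_j-\mu_n$ sum to zero, so each has absolute value at most $D/2$. Telescoping gives
$$B:=\sum_{k=1}^n(c_k-\mu_k)^2\;\le\;V_n\;\le\;\frac D2\sum_{j=1}^n|c_j-\mu_n|=\frac{D^2}{2}. \tag{3}$$
The estimate $\hat c_k$ has mean $\mu_k$ and variance $2/(k\epsilon_p^2)$. Hence
$$\mathbb E\big\|\hat C[G]-C[G]\big\|_2^2=B+\frac{2H_n}{\epsilon_p^2}\;\le\;\frac{D^2}{2}+\frac{2H_n}{\epsilon_p^2}\;\le\;\frac{2n}{\epsilon_p^2}=\mathbb E\big\|\tilde C[G]-C[G]\big\|_2^2. \tag{4}$$
Finally, (2) implies $D\le\sqrt{2(n-H_n)}/\epsilon_p$, because $H_n\le1+\ln n$ and $\ln(n-1)\ge0$. □

This completes the proof of the statement established in [2]. The remaining results are supplements, and the proof above uses none of them.

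*Example 3.2.* For a group of 100 counts, condition (2) allows a deviation of about $2.5/\epsilon_p$. Theorem 3.1 allows about $19.5/\epsilon_p$.

### 3.2 Tightness of the threshold

A single spike followed by a drop shows that little more can be gained from a condition on the deviation alone.

**THEOREM 3.3.** *Let $n\ge3$, and let $D$ be an even integer with*
$$D\ge\sqrt{\frac{n-1}{n-2}}\cdot\frac{2\sqrt{n-H_n}}{\epsilon_p}.$$
*There is a group of $n$ counts with deviation $D$ on which the* AverageSmoother *strictly increases the expected total squared error.*

PROOF. Let $d=D/2$ and take the counts $(d,\dots,d,2d,0)$, which have mean $d$ and deviation $D$. The *Grouper* puts them in one group with positive probability, since its noise has full support.

With $r=(n-2)/(n-1)$, the only nonzero values of $c_k-\mu_k$ are $rd$ at $k=n-1$ and $-d$ at $k=n$. Thus
$$B=(1+r^2)d^2>2rd^2\ge\frac{2(n-H_n)}{\epsilon_p^2}.$$
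The two equalities in (4) now give the claim. □

### 3.3 Euclidean error

An inequality between second moments does not by itself give one between first moments. The unsquared reading of [2, Theorem 3.6] therefore needs its own argument, which uses the symmetry of the noise.

**THEOREM 3.4.** *Let $G$ be a group of size $n\ge2$. The* AverageSmoother *satisfies*
$$\mathbb E\big\|\hat C[G]-C[G]\big\|_2\le\mathbb E\big\|\tilde C[G]-C[G]\big\|_2$$
*whenever $dev(C[G])\le\sqrt{2(n-H_n)}/\epsilon_p$, and in particular whenever (2) holds.*

PROOF. The last line of the proof of Theorem 3.1 shows that (2) implies the hypothesis. Multiplying the counts and the noise by $\epsilon_p$, we may assume $\epsilon_p=1$; integrality plays no role here.

We first sharpen (3) slightly. For $2\le k\le n$ we have $(k-1)(\mu_k-\mu_{k-1})=c_k-\mu_k$. This gives Welford's identity [12]:
$$V_k-V_{k-1}=(k-1)(\mu_k-\mu_{k-1})^2+(c_k-\mu_k)^2=\frac{k}{k-1}(c_k-\mu_k)^2.$$
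Since $c_1=\mu_1$ and $\frac{k-1}{k}\le\frac{n-1}{n}$, it follows that
$$B\le\frac{n-1}{n}\cdot\frac{D^2}{2}\le(n-1)\Big(1-\frac{H_n}{n}\Big). \tag{5}$$

Let $X=\|\hat C[G]-C[G]\|_2$ and $R=\|(\eta_1,\dots,\eta_n)\|_2$. Permutations and sign changes of the $\eta_j$ preserve both their joint distribution and $R$. Given $R$, the $\eta_j$ are therefore centered and uncorrelated, each with variance $R^2/n$. Hence
$$\mathbb E[X^2\mid R]=B+\frac{H_n}{n}R^2.$$

The sum $S=\sum_j|\eta_j|$ has density $s^{n-1}e^{-s}/(n-1)!$ on $s>0$, so $\mathbb E S=n$ and $\mathbb E[1/S]=1/(n-1)$. Because $R\ge S/\sqrt n$, we get
$$\mathbb E R\ge\sqrt n\qquad\text{and}\qquad\mathbb E[1/R]\le\frac{\sqrt n}{n-1}.$$
Now use $2(X-R)\le(X^2-R^2)/R$, condition on $R$, and apply (5):
$$2\,\mathbb E[X-R]\le B\,\mathbb E[1/R]-\Big(1-\frac{H_n}{n}\Big)\mathbb E R\le\sqrt n\left(\frac{B}{n-1}-1+\frac{H_n}{n}\right)\le0.\qquad□$$

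## 4 PRIVACY ANALYSIS

The privacy proof in [2] appeals to a sensitivity lemma, the Sparse Vector Technique and parallel composition. We instead apply the usual noise shift behind the Sparse Vector Technique [6] once, to the whole execution.

**THEOREM 4.1.** *The sequence of partitions output by the* Grouper *is $\epsilon_g$-differentially private. With any* Smoother, *PeGaSus is $(\epsilon_p+\epsilon_g)$-differentially private.*

PROOF. Let $C$ and $C'$ have length $T$ and differ by 1 at time $s$. The function $dev$ is a seminorm, and its value on a coordinate vector of $\mathbb R^m$ is $2(1-1/m)$. So the deviation of an interval changes by at most 2 between $C$ and $C'$, and not at all if the interval omits $s$.

Fix a possible output $\pi=(P_1,\dots,P_T)$. It determines which steps are starts, accepts and rejects. It thereby divides time into *runs*, each consisting of a start, zero or more accepts, and a reject. The last run may lack its reject. Let $W(C)$ be the set of $w\in\mathbb R^T$ for which (1) holds at each accept of $\pi$ and fails at each reject, where $a$ is the start of the run in question. By induction on $t$, the *Grouper* outputs $\pi$ on $C$ exactly when $w\in W(C)$.

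Consider the run containing $s$. Let $v\in\mathbb R^T$ equal $\epsilon_g/2$ at the start of that run and at its reject, if it has one, and let $v$ be zero elsewhere. Replace $(C,w)$ by $(C',w+v)$. Tests in the other runs are unchanged. In this run:

- the right side of (1) rises by exactly 2;
- at an accept, the left side rises by at most 2;
- at the reject, the left side rises by at least $4-2=2$.

Every test keeps its outcome, so $W(C)+v\subseteq W(C')$. Translation by $v$ changes the density of $w$ by a factor of at most $e^{\|v\|_1}\le e^{\epsilon_g}$. Therefore $\Pr_C[\pi]\le e^{\epsilon_g}\Pr_{C'}[\pi]$, which proves the first claim.

The densities of $\tilde C$ under $C$ and $C'$ differ by a factor of at most $e^{\epsilon_p}$, since only coordinate $s$ is shifted. Also, $\tilde C$ is independent of $\pi$. For a measurable set $O$ of pairs $(\pi,\tilde C)$ with sections $O_\pi$, we obtain
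$$\Pr\nolimits_C[O]=\sum_\pi\Pr\nolimits_C[\pi]\,\Pr\nolimits_C[\tilde C\in O_\pi]\le e^{\epsilon_g+\epsilon_p}\Pr\nolimits_{C'}[O].$$
The released stream is computed from this pair alone, so it obeys the same bound. □

The last display uses only the independence of the two modules and their privacy bounds. It thus applies to any $\epsilon_p$-private *Perturber* and $\epsilon_g$-private *Grouper*, as in [2, Theorem 3.1].

## 5 RELATED WORK

The closest work is that of Chen et al. [2], whose proof of the smoothing theorem is the only earlier one we know. The algorithm, the question, and the split of the error into bias and variance in (4) are theirs. Our proof differs in its treatment of the bias. They obtain $B\le(1+\ln(n-1))^2D^2$ by bounding each $|\mu_k-\mu_n|$ separately. We never compare two running means in Theorem 3.1, and we obtain $B\le D^2/2$.

The inequality $B\le V_n$ is classical, and our contribution is to apply it here. Its telescoping proof is the be-the-leader argument, which goes back to Hannan [7] and was given its familiar form by Kalai and Vempala [8]. The inequality also follows from Welford's update formula [12]. A third route is the result of Brown, Halmos and Shields [1] that the Cesàro averaging operator minus the identity has norm 1 on $\ell^2$; Sinnamon [11] treats $\ell^p$. Theorem 3.1 needs neither Welford's formula nor this operator bound.

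On the privacy side, Li et al. [9] bounded the sensitivity of the deviation, and the shift in Theorem 4.1 is the one in the textbook analysis of the Sparse Vector Technique [3, 6]. Dwork et al. [5] analyzed a related online partitioning algorithm directly. Qiu and Yi [10] pointed out that ordinary parallel composition does not cover segments chosen by the mechanism itself, and they proved an adaptive version that does. Fixing the output before shifting the noise, as we do, handles the same issue. We claim no new technique in Section 4.

## 6 CONCLUSION

The smoothing theorem for PeGaSus follows from one telescoping inequality: the squared biases of the running mean add up to at most the group's sum of squares about its mean. For Laplace noise, the *AverageSmoother* and squared error, this removes the logarithmic factor from the original condition and gives a threshold that is nearly optimal for large groups.

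We have not treated the hierarchical extensions in [2]. Our accuracy results also do not cover the median-based *Smoother*, which performed best in the experiments reported there. A comparable guarantee for the running median would be a natural next step.

## REFERENCES

[1] A. Brown, P. R. Halmos, and A. L. Shields. 1965. Cesàro operators. *Acta Sci. Math. (Szeged)* 26, 125–137.

[2] Y. Chen, A. Machanavajjhala, M. Hay, and G. Miklau. 2017. PeGaSus: Data-Adaptive Differentially Private Stream Processing. In *CCS '17*. https://doi.org/10.1145/3133956.3134102

[3] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan. 2009. On the Complexity of Differentially Private Data Release: Efficient Algorithms and Hardness Results. In *STOC '09*.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. 2006. Calibrating Noise to Sensitivity in Private Data Analysis. In *TCC '06*, 265–284.

[5] C. Dwork, M. Naor, O. Reingold, and G. N. Rothblum. 2015. Pure Differential Privacy for Rectangle Queries via Private Partitions. In *ASIACRYPT '15*, 735–751.

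[6] C. Dwork and A. Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science* 9, 3–4, 211–407.

[7] J. Hannan. 1957. Approximation to Bayes Risk in Repeated Play. In *Contributions to the Theory of Games* III, 97–139.

[8] A. Kalai and S. Vempala. 2005. Efficient Algorithms for Online Decision Problems. *J. Comput. Syst. Sci.* 71, 3, 291–307.

[9] C. Li, M. Hay, G. Miklau, and Y. Wang. 2014. A Data- and Workload-Aware Query Answering Algorithm for Range Queries Under Differential Privacy. *PVLDB* 7, 5, 341–352.

[10] Y. Qiu and K. Yi. 2022. Differential Privacy on Dynamic Data. arXiv:2209.01387.

[11] G. Sinnamon. 2021. Norm of the Discrete Cesàro Operator Minus Identity. arXiv:2105.14200.

[12] B. P. Welford. 1962. Note on a Method for Calculating Corrected Sums of Squares and Products. *Technometrics* 4, 3, 419–420.
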